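# Lower Bounds for the Sandwich Algorithm, and a Partition Rule That Cannot Be Fooled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rote showed in 1992 that four natural partition rules for the Sandwich algorithm can be arbitrarily far from optimal on individual convex functions. He conjectured the same for every conceivable rule. For functions of one variable and the maximum vertical error, we show that the answer depends on the permitted probes.

The conjecture is true for all algorithms that combine abscissa probes and slope probes, even randomized ones. If finger probes along a fixed family of lines are allowed in addition, it remains true if and only if that family is not dense among all lines. For dense families we give a derivative-free rule which, for all $n$ simultaneously, needs at most $14n$ probes to certify an error of at most 8 times the best error with $n$ intervals.

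We also show that complete knowledge of the function rescues neither a combination of the four classical rules nor an affinely invariant rule with a bounded number of partition points.

*Key words and phrases:* Sandwich algorithm, piecewise linear convex approximation, instance optimality, geometric probing.

## 1 Introduction

The Sandwich algorithm maintains a partition of the interval on which a convex function $h$ is defined. Over each subinterval, the graph lies in the triangle formed by the chord and the one-sided tangents at the endpoints. The *error* is the greatest vertical extent of these triangles, and each iteration refines a subinterval where it is attained. Rote [1992] studied four rules for choosing the new partition point:

(i) *Interval bisection* takes the midpoint.

(ii) *Slope bisection* takes a point whose slope is the mean of the two end slopes.

(iii) *The maximum error rule* takes the abscissa where the two tangents meet.

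(iv) *The chord rule* takes a point with a supporting line parallel to the chord.

Let $L$ be the length of the interval and $\Delta$ the total increase of the slope. With each rule, the error after $N$ iterations is $O(L\Delta/N^2)$. This order is optimal for a parabola, but other functions admit much better approximations.

We call an algorithm *instance optimal* if there are constants $c$ and $d$ with the following property: whenever $h$ has a Sandwich approximation with $n$ intervals and error at most $\varepsilon$, the algorithm reaches error at most $c\varepsilon$ within $dn$ probes. Otherwise the algorithm *can be fooled*. Rote formulated this property in his section 6 and proved that each of the four rules can be fooled. In his section 8 he considered combined primal-dual rules, and he conjectured that any conceivable "super-rule" can be fooled as well.

We determine how far this conjecture holds. In the following summary, $R=L\Delta/\varepsilon$, and $c$ is an arbitrary constant.

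1. Every algorithm that specifies abscissas and slopes needs $\Omega(n\log\log(R/n^2))$ probes in the worst case, for $n\ge2$ and large $R/n^2$. This holds even if it is randomized and may also intersect the graph with the lines of a fixed non-dense family. The order is tight for $n\le R^{1/3}$.
2. Every combination of rules (i)–(iv) needs $\Omega(\log R/\log\log R)$ iterations for some functions with $n=2$, even if the rules are chosen with hindsight.
3. Every rule that is invariant under all affine maps and makes a bounded number of subintervals needs $\Omega(\log\log R)$ iterations for some functions with $n=2$, even if it knows the function.
4. If the graph may be intersected with the lines of a dense family, there is an instance optimal rule, with $c=8$ and $d=14$. It uses no derivatives and knows neither $n$ nor $\varepsilon$.

**Motivation of the problem.** When $h$ is the efficient point curve of a bicriteria linear program, every probe is an optimization problem. One would like the number of probes to reflect the shape of the curve at hand. Prescribing an abscissa adds one linear constraint to the program. Requiring the pair of objective values to lie on an oblique line also adds just one constraint. Thus two kinds of probes of comparable cost fall on different sides of the conjecture.

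**Previous and related results.** Quadratic convergence is due to Sonnevend [1984] for rule (i), to Burkard, Hamacher, and Rote [1991] for rules (i) and (ii), and to Rote [1992] for rules (iii) and (iv). Lindenbaum and Bruckstein [1994] approximated convex figures by supporting lines, using a number of probes within a logarithmic factor of the optimum.

The closest work is that of Daskalakis, Diakonikolas, and Yannakakis [2016], who treat slope probes with the Hausdorff distance and with a multiplicative error. For curves of bounded length and Hausdorff error $\varepsilon$, they show that the chord rule loses a factor $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. They also show that every algorithm using slope probes, even a randomized one, loses a factor $\Omega(\log\log(1/\varepsilon))$.

Our first lower bound shares their idea of forcing a search among many scales. A bound for one kind of probe does not settle the question for mixtures, however: Rote's bad example for each rule is easy for the other three. Our construction resists all these probes at once, for every $c$ and for optima of all sizes. Result 4 shows exactly which families of lines remove the obstacle.

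For prescribed $\varepsilon$, Diakonikolas and Yannakakis [2008] compute smallest approximations for explicitly given bicriteria linear programs. Cole and Yap [1987] reconstruct a convex $n$-gon exactly with $3n$ finger probes. We borrow from exact probing the device of aiming at the intersection of two secants. Result 4 can be read as a stable version of their theorem, with a larger constant: the curve need only be close to a polygon, at an unknown distance.

**Overview of the paper.** Section 2 defines the probes. Section 3 proves the general lower bound, and section 4 treats rules that know the function. The instance optimal rule is presented in section 5 and applied to plane figures in section 6. Section 7 mentions open problems.

## 2 Probes and error bounds

Throughout, $h$ is a continuous convex function on a compact interval, and its values at the endpoints are given. We consider two kinds of probes.

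A *minimization probe* specifies a lower semicontinuous convex function $f$ on the interval, which may take the value $+\infty$ but is finite somewhere. It finds the leftmost minimizer of $h+f$. If $f$ is finite at one point only, this is an *abscissa probe*. If $f$ is linear, it is a *slope probe*. Proximal steps, where $f$ is quadratic, are included too.

A *finger probe* specifies a non-vertical line $y=\sigma x+\beta$ and a direction of travel. It finds the first point where the line meets the graph, or reports that there is none. A family $\mathcal L$ of lines is *dense* if its pairs $(\sigma,\beta)$ are dense in $\mathbb R^2$. For example, the lines with finitely many directions, together with the lines through finitely many points, do not form a dense family.

In the lower bounds, a probe reports the point of the graph and the one-sided derivatives there. The rule of section 5 uses only the point.

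For an interval $I=[a,b]$, the *depth* $\varphi_I(x)$ is the vertical distance from the graph up to the chord over $I$. It is concave and vanishes at $a$ and $b$. We put
$$D(I)=\max_{x\in I}\varphi_I(x),\qquad s(I)=\varphi_I\Big(\frac{a+b}{2}\Big).$$

**Lemma 1**

(i) *$s(I)\le D(I)\le 2s(I)$.*

(ii) *If $I'\subseteq I$, then $D(I')\le D(I)$.*

(iii) *The Sandwich error in $I$ is at least $D(I)$, and at most the height of the left endpoint of the graph above the tangent at the right endpoint.*

*Proof:* A nonnegative concave function has at least half of its maximum value at the midpoint, which gives (i). The chord over $I'$ lies below the chord over $I$, which gives (ii). For (iii), the triangle contains the graph and lies between the chord and the right tangent. The distance between these two lines is greatest at $a$. ■

Let $E_n(h)$ be the smallest value of $\max_I D(I)$ over all partitions into at most $n$ intervals. No Sandwich approximation with $n$ intervals has an error below $E_n(h)$.

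## 3 Bad examples for all primal-dual rules

We start from a function with many kinks on widely different scales. We move one kink without changing its slope jump. Away from that kink, the function changes only by an additive constant, and a probe can learn only on which side the kink lies.

Fix $c\ge1$ and integers $m\ge2$ and $k\ge1$. Set
$$\varepsilon=m,\qquad H=3cm,\qquad \rho=H+1,\qquad K=2\rho\le 8cm,\qquad T=K^{m+1}.$$
With $u_+=\max(u,0)$, define on the real line
$$g(x)=\sum_{i=1}^m\Big(1-\frac{x}{K^i}\Big)_+,\qquad
g_j(x)=\Big(\rho-\frac{x}{K^j}\Big)_++\sum_{i\ne j}\Big(1-\frac{x}{K^i}\Big)_+$$
for $j=1,\dots,m$. Then $0\le g_j-g\le H$, and
$$g_j(x)-g(x)=\begin{cases}H,&\text{for }x\le K^j,\\ 0,&\text{for }x\ge\rho K^j.\end{cases}\tag{1}$$

For $J=(j_0,\dots,j_{k-1})\in\{1,\dots,m\}^k$, let
$$h_J(x)=\sum_{r=0}^{k-1}g_{j_r}(x-rT),\qquad G(x)=\sum_{r=0}^{k-1}g(x-rT).$$
Our examples are the restrictions of the convex functions $h_J$ to $[0,kT]$. On the *block* $[rT,(r+1)T]$, all summands of $h_J$ except the one with index $r$ are linear and independent of $J$.

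**Lemma 2** *All functions $h_J$ have the same $L$ and $\Delta$, and $L\Delta/\varepsilon\le k^2K^m$. Each has a Sandwich approximation with $2k$ intervals and error at most $\varepsilon$. For $J\ne J'$ we have $\max|h_J-h_{J'}|=H$.*

*Proof:* We have $L=kK^{m+1}$ and $\Delta=k\sum_iK^{-i}\le 2k/K$. Since $\varepsilon\ge2$, the first claim follows.

Partition at the ends of the blocks and at the moved kinks $rT+\rho K^{j_r}$. On each resulting interval, $h_J$ is a linear function plus fewer than $m$ terms $(1-(x-rT)/K^i)_+$ whose kinks lie inside the interval. These terms are at most 1 there, and they vanish near the right endpoint. By lemma 1(iii), the error is at most $m$.

Finally, on each block the difference $h_J-h_{J'}$ is a translate of some $g_j-g_i$, and outside the blocks it is zero. We have $|g_j-g_i|\le H$. For $i<j$, equation (1) gives equality at $x=K^j$. ■

We call the $km$ intervals
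$$W_{r,i}=[\,rT+K^i,\ rT+\rho K^i\,]$$
*windows*. They are separated by gaps of length greater than 1. The *zone* of a window is the open interval consisting of the window and the two adjacent gaps, where the outermost gaps are unbounded.

By (1), $h_J-G$ is constant on every gap. Moreover, the restriction of $h_J$ to the zone of $W_{r,i}$ depends only on whether $j_r<i$, $j_r=i$, or $j_r>i$.

**Lemma 3** *Consider a minimization probe, or a finger probe of slope $\sigma$ with $|\sigma|\ge\Delta+H$. As $J$ varies, the probe has at most three different answers.*

*Proof:* It suffices to find one zone that contains the abscissa $x_J$ of the answer for every $J$. The answer is then determined by the restriction of $h_J$ to this zone.

For a minimization probe $f$, let $x^*$ be the leftmost minimizer of $G+f$. Suppose that $x_J\ne x^*$. Between these two points $f$ is finite, one of the convex functions $G+f$ and $h_J+f$ is strictly decreasing, and the other is nondecreasing. Hence $h_J-G$ is strictly monotone there, which is possible only within a window. Thus every $x_J$ equals $x^*$ or lies in the same window as $x^*$.

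For a finger probe, regard $h_J$ as a function on the real line. An intersection outside $[0,kT]$ is reported as a miss. All slopes of $h_J$ lie in $[-\Delta,0]$. The difference between $h_J$ and the line is therefore monotone, with slopes of absolute value at least $H$, and it has a unique zero $x_J$. Since $|h_J-h_{J'}|\le H$, any two of these zeros are at distance at most 1. They lie in an interval that meets at most one window, and hence in one zone. ■

**Theorem 1** *Let $\mathcal L$ be a family of lines that is not dense (possibly empty). Let $c\ge1$, and let $m\ge2$ and $k\ge1$ be integers. There are $\varepsilon>0$ and $m^k$ piecewise linear convex functions on a common interval, with $L\Delta/\varepsilon\le k^2(8cm)^m$, such that:*

(i) *Each function has a Sandwich approximation with $2k$ intervals and error at most $\varepsilon$.*

(ii) *Suppose that a randomized algorithm makes at most $N$ probes, each a minimization probe or a finger probe along a line of $\mathcal L$, and then outputs an arbitrary function. For one of the $m^k$ functions, the output is within uniform distance $c\varepsilon$ with probability at most $3^N/m^k$.*

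*The algorithm may know $\varepsilon$ and the set of functions in advance.*

*Proof:* There are $\sigma_0$, $\beta_0$, and $\delta>0$ such that no line of $\mathcal L$ satisfies both $|\sigma-\sigma_0|<\delta$ and $|\beta-\beta_0|<\delta$. We flatten our examples against this missing line by setting
$$\tilde h_J(x)=\sigma_0x+\beta_0+\nu\,h_J(2kTx),\qquad 0\le x\le 1/2.$$
Here $\nu>0$ is so small that $0\le\nu h_J<\delta/2$ on $[0,kT]$ for all $J$, and $\delta/(2kT\nu)\ge\Delta+H$. We replace $\varepsilon$ by $\nu\varepsilon$. This change of coordinates preserves $L\Delta/\varepsilon$ and takes minimization probes to minimization probes. Lemma 2 gives (i).

If a line with $|\sigma-\sigma_0|<\delta$ meets one of the new graphs, then $|\beta-\beta_0|<\delta/2+\delta/2$, so the line is not in $\mathcal L$. Thus a line of $\mathcal L$ either misses all the graphs or has $|\sigma-\sigma_0|\ge\delta$. In the second case its slope in the old coordinates is $(\sigma-\sigma_0)/(2kT\nu)$, and lemma 3 applies.

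On our functions, a deterministic algorithm therefore has at most $3^N$ different runs. Since $H>2c\varepsilon$ in the old coordinates, each output is acceptable for at most one $J$. For uniformly random $J$, the success probability is at most $3^N/m^k$. Averaging over the random choices of the algorithm proves (ii). ■

**Corollary 1** *Fix $c$, and let $R/k^2$ be sufficiently large. Suppose that an algorithm as in theorem 1 reaches error $c\varepsilon$ with probability at least $1/2$ whenever $L\Delta/\varepsilon\le R$ and $2k$ intervals suffice for error $\varepsilon$. Then*
$$N\ge\tfrac12\,k\log_3\log_2(R/k^2).$$

*Proof:* For large $R/k^2$, the number $m=\lceil(\log_2(R/k^2))^{3/4}\rceil$ satisfies $(8cm)^m\le R/k^2$. Theorem 1 gives $N\ge k\log_3m-1$. ■

This proves Rote's conjecture for all rules that use abscissa and slope probes.

## 4 Bad examples for rules that know the function

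The bound of theorem 1 comes from a lack of information. Two natural classes of rules fail even when the function is completely known.

**Combinations of the four rules.** Consider an interval $I=[a,b]$ with slope difference $\Delta_I=h^-(b)-h^+(a)>0$, whose tangents meet at the abscissa $a+\lambda(b-a)$. A partition step specifies either the abscissa $a+t(b-a)$ or the slope $h^-(b)-t\Delta_I$, for some $0<t<1$. The two bisection rules have $t=1/2$, and the other two rules have $t=\lambda$.

We call a step *$C$-elementary* if
$$t\le C\lambda\qquad\text{or}\qquad t\ge1/C.$$
The four rules are 2-elementary. More generally, any finite collection of rules in which $t$ is a rational function of $\lambda$ is $C$-elementary for some $C$. Indeed, as $\lambda\to0$, such a function either has a positive limit or is $O(\lambda)$.

**Theorem 2** *Let $c,C\ge1$, let $N\ge C$ be an integer, and put $m=6N+3$. There are $\varepsilon>0$ and a convex function with $L\Delta/\varepsilon\le(8cm)^m$ for which two intervals suffice for error $\varepsilon$, but every sequence of $N$ $C$-elementary steps leaves an error greater than $c\varepsilon$.*

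*Proof:* Take $g_j$ on $[0,T]$ with $j=3N+2$. By lemma 2, only the last assertion needs proof. The $i$-th kink has an abscissa $x_i\in[K^i,K^{i+1})$ and the slope jump $w_i=K^{-i}$. We have
$$\sum_i w_ix_i=m-1+\rho\le K,\qquad C<K.$$

Consider a step in an interval $I=[a,b]$ whose interior contains exactly the kinks $x_l,\dots,x_r$, where $l\le j-4$ and $r\ge j+4$. Sums now run over these kinks. The tangents meet at $z=\sum w_ix_i/\sum w_i\le K^{l+1}$, and
$$\lambda\Delta_I=\sum w_i\,\frac{x_i-a}{b-a}\le\frac1b\sum w_ix_i<K^{1-r}.$$
Let $x$ be the new partition point. There are four cases.

(i) An abscissa with $t\le C\lambda$. Then $x\le a+C(z-a)\le Cz<K^{l+2}$.

(ii) An abscissa with $t\ge1/C$. Then $x\ge b/C>K^{r-1}$.

(iii) A slope with $t\le C\lambda$. The jumps strictly to the right of $x$ add up to at most $t\Delta_I<K^{2-r}=w_{r-2}$. Hence $x\ge x_{r-2}$.

(iv) A slope with $t\ge1/C$. The jumps at or to the right of $x$ add up to at least $t\Delta_I>K^{-l-1}>\sum_{i\ge l+2}w_i$. Hence $x\le x_{l+1}$.

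In every case $x<x_{l+2}$ or $x\ge x_{r-2}$. The interval containing $x_j$ thus loses at most three kinks from its interior.

Initially there are $3N+1$ kinks on each side of $x_j$. After $N$ steps, $x_{j-1}$ and $x_j$ are therefore still interior to one interval. By (1), $g_{j-1}$ and $g_j$ agree outside $[x_{j-1},x_j]$, so both lie in the current Sandwich approximation. Its error is at least $H>c\varepsilon$. ■

For fixed $c$ and $C$, the bound has the order $\log R/\log\log R$. This is the order which Daskalakis, Diakonikolas, and Yannakakis found for the chord rule alone.

**Affinely invariant rules.** Now let a rule split each arc into at most $\kappa\ge2$ subarcs, in a way that may depend on the entire arc. We call it *affinely invariant* if it commutes with every affine map that takes the arc to another graph of a convex function. Rote pointed out this invariance as an attraction of the chord rule. The hyperbola from his computational experiments, taken over a long interval, fools every such rule.

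**Theorem 3** *Let $c\ge1$ and $\omega=\operatorname{arcosh}(c+1)$. For every affinely invariant rule and every $N$, there is an interval on which $h(x)=\sqrt{1+x^2}$ has the following properties. Two intervals suffice for error 1, the error after $N$ iterations is greater than $c$, and $\ln(L\Delta)\le3\omega\kappa^N$.*

*Proof:* Let $U=3\omega\kappa^N$. For $0<u<U$ consider the arc
$$(\sinh(\theta-u),\ \cosh(\theta-u)),\qquad 0\le\theta\le U.$$
It has $L\le\sinh U$ and $\Delta<2$, so $L\Delta\le e^U$. All its tangents meet the $y$-axis at positive height, and $h(0)=1$. By lemma 1(iii) and its mirror image, partitioning at $x=0$ gives an error below 1.

These arcs are mapped to each other by hyperbolic rotations, which are linear and preserve the parameter $\theta$. In terms of $\theta$, the rule thus generates the same subdivision tree for every $u$. Subdividing every interval in each of $N$ rounds gives at most $\kappa^N$ parameter intervals. One of them has length at least $3\omega$. Let $u$ be its midpoint.

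After any $N$ iterations this parameter interval is still undivided. Both ends of the chord over $x=0$ then have height greater than $\cosh\omega=c+1$, and the error exceeds $c$. ■

## 5 The level rule

A minimization probe finds the same abscissa for $h$ and for $h$ plus a constant. The examples of section 3 exploit this. The following rule looks instead for points at a prescribed depth.

Let $I=[a,b]$, let $A$ and $B$ be the endpoints of the graph over $I$, and suppose that $s=s(I)>0$ is known. The *level rule* has three steps.

1. Choose a line that runs, over all of $I$, between $s/2$ and $3s/4$ below the chord. Probe it from both sides. This gives two points $P$ and $Q$, with abscissas $p<q$.
2. Let $Y$ be the intersection of the lines $AP$ and $BQ$, and let $v$ be its abscissa. Evaluate $V=(v,h(v))$.
3. Partition $I$ at $p$, $v$, and $q$, and evaluate $h$ at the midpoints of the four subintervals.

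One iteration takes two finger probes and five abscissa probes. Every dense family contains a line suitable for step 1. The line passes below $A$ and $B$ and above the graph at the midpoint, so
$$p<\frac{a+b}2<q,\qquad \frac s2\le\varphi_I(p),\ \varphi_I(q)\le\frac{3s}4.\tag{2}$$
The analysis uses only (2).

By convexity, $P$ lies on or above the line $BQ$. It cannot lie on it, for then $h$ would be linear on $[p,b]$, whereas the midpoint is deeper than $P$ and $Q$. Likewise $Q$ lies strictly above $AP$. Hence $Y$ exists and $p<v<q$.

The algorithm starts with one evaluation at the midpoint. It always subdivides an interval with the largest $s(I)$, and it stops if this value is zero. By lemma 1, the polygon through the partition points exceeds $h$ by at most $2\max_Is(I)$.

We define the *error bound* as the smallest value that this expression has had so far. It stays valid because refinement only lowers the polygon. The polygon and its downward translate by the error bound are convex upper and lower approximations of $h$.

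The next lemma says that $v$ either separates two substantially bent parts of the graph, or finishes both intervals next to it.

**Lemma 4** *Let $\varepsilon\ge0$ and $s=s(I)>4\varepsilon$. Then:*

(i) *$D([p,q])>\varepsilon$.*

(ii) *If $D([a,v])\le\varepsilon$ or $D([v,b])\le\varepsilon$, then both $s([p,v])\le4\varepsilon$ and $s([v,q])\le4\varepsilon$.*

*Proof:* At the midpoint of $I$ the graph has depth $s$, while the segment $PQ$ has depth at most $3s/4$. Hence $D([p,q])\ge s/4>\varepsilon$.

For (ii), assume by symmetry that $D([a,v])\le\varepsilon$. Put $\theta=(p-a)/(v-a)$. At the abscissa $p$, the segment $AV$ lies below the chord $AB$ by $\theta\varphi_I(v)\le2\theta s$. The point $P$ is at most $\varepsilon$ lower. Thus
$$s/2\le\varphi_I(p)\le2\theta s+\varepsilon<2\theta s+s/4,$$
and $\theta>1/8$.

Let $\gamma\ge0$ be the height of $V$ above $Y$. Since $A$, $P$, and $Y$ are collinear, the segment $AV$ passes exactly $\theta\gamma$ above $P$. Hence $\theta\gamma\le\varepsilon$, and $\gamma\le8\varepsilon$.

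By convexity, the graph over $[p,v]$ lies in the triangle $PYV$, and the graph over $[v,q]$ lies in the triangle $QYV$. At the midpoint of its interval, each triangle has vertical extent $\gamma/2\le4\varepsilon$. ■

**Theorem 4** *For every continuous convex function $h$ on a compact interval and every $n\ge1$, the level rule reaches an error bound of at most $8E_n(h)$ within $14n$ probes.*

*Proof:* Let $\varepsilon=E_n(h)$, and let $X$ be the set of interior points of an optimal partition, so that $|X|\le n-1$. Let $\mu(I)$ be the number of points of $X$ in the interior of $I$. By lemma 1(ii),
$$D(I)>\varepsilon\quad\text{implies}\quad\mu(I)\ge1.\tag{3}$$
Call $I$ *large* if $s(I)>4\varepsilon$. A large interval has $\mu(I)\ge1$.

We claim that every large child $I'$ of a large interval $I$ satisfies $\mu(I')<\mu(I)$. By lemma 4(i) and (3), there is a point of $X$ in $(p,q)$. This settles the children $[a,p]$ and $[q,b]$. If $[p,v]$ or $[v,q]$ is large, then lemma 4(ii) and (3) give points of $X$ in both $(a,v)$ and $(v,b)$. This settles the other two children.

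As long as large intervals exist, only large intervals are subdivided. We show by induction on $\mu(I)$ that, during this time, a large interval $I$ causes at most $2\mu(I)-1$ iterations, including its own. There are three cases.

(i) No child is large. Then there is one iteration.

(ii) One child is large. By the claim, there are at most $1+2(\mu(I)-1)-1$ iterations.

(iii) At least two children are large. Their values of $\mu$ add up to at most $\mu(I)$, so there are at most $1+2\mu(I)-2$ iterations.

After at most $2(n-1)$ iterations no large interval remains, and the error bound is at most $8\varepsilon$. The number of probes is at most $1+14(n-1)$. ■

In particular, a piecewise linear function with $n$ pieces is determined exactly within $14n$ probes. The factor 8 can be traded for more probes.

**Corollary 2** *The level rule reaches an error bound of at most $E_n(h)$ within $210n$ probes.*

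*Proof:* In an optimal partition, cut each interval $I$ with $D(I)>0$ at the 14 points of depth $iD(I)/8$, for $i=1,\dots,7$. On each piece $I'$ the function $\varphi_I$ varies by at most $D(I)/8$, so $D(I')\le D(I)/8$. Hence $E_{15n}(h)\le E_n(h)/8$, and theorem 4 applies. ■

We can now say exactly which families of lines are sufficient.

**Theorem 5** *Allow all minimization probes, and finger probes along the lines of a fixed family $\mathcal L$. An instance optimal algorithm for convex functions on compact intervals exists if and only if $\mathcal L$ is dense.*

*Proof:* If $\mathcal L$ is dense, use theorem 4. Otherwise, given $c\ge1$ and $d$, apply theorem 1 with $k=1$ and $m>2\cdot3^{2d}$. On some function with a two-interval approximation of error at most $\varepsilon$, an algorithm with $2d$ probes reaches error $c\varepsilon$ with probability less than $1/2$. ■

The level rule also shows that the order of the bound in corollary 1 is correct for $k\le R^{1/3}$.

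**Corollary 3** *Suppose that $\Delta$ is finite and known. If $\varepsilon>0$, $E_n(h)\le\varepsilon$, and $R=L\Delta/\varepsilon\ge4$, then $O(n\log\log R)$ abscissa probes suffice for the error bound $8\varepsilon$.*

*Proof:* We simulate step 1. By the proof of theorem 4, we need only count the probes in fewer than $2n$ iterations, each with $s>4\varepsilon$.

Let $\xi_0$ be the smallest $\xi$ with $\varphi_I(a+\xi)=s/2$. We have $\xi_0\ge s/(2\Delta)$. By concavity, $2\xi_0\le(b-a)/2$, and every $p=a+\xi$ with $\xi_0\le\xi\le3\xi_0/2$ satisfies (2).

Search for $\xi$ in $[s/(2\Delta),(b-a)/2]$ by bisection on a logarithmic scale. A depth below $s/2$ shows that $\xi<\xi_0$, and a depth above $3s/4$ shows that $\xi>3\xi_0/2$. The ends of the initial range have ratio at most $R$. A suitable $p$ is thus found within $1+\log_2\log_{3/2}R$ evaluations. The search for $q$ is symmetric. ■

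## 6 The approximation of convex plane figures

For a compact convex figure $F$ with interior points, let $\delta_n$ be the smallest Hausdorff distance between $F$ and an inscribed polygon with at most $n$ vertices. A finger probe now moves along an arbitrary directed line and returns its first point in $F$.

**Theorem 6** *Suppose that a leftmost, a rightmost, a lowest, and a highest point of $F$ are given. For all $n\ge3$ simultaneously, $14n+4$ finger probes suffice to find an inscribed polygon and to certify that its Hausdorff distance from $F$ is at most $8\sqrt2\,\delta_n$.*

*Proof:* We use the decomposition of Rote [1992], section 5. The given points cut the boundary into at most four arcs. Seen from the appropriate diagonal direction, each arc is the graph of a convex function with slopes in $[-1,1]$.

Run the level rule on these arcs together, always taking the largest $s(I)$, with cuts parallel to the chords. All probes can be made as finger probes from outside $F$.

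Add the four given points to an optimal inscribed polygon. Each resulting subarc is within distance $\delta_n$ of the line through its chord, since this line separates it from the polygon. Its depth is therefore at most $\sqrt2\,\delta_n$.

The proof of theorem 4 applies with $\varepsilon=\sqrt2\,\delta_n$ and $|X|\le n$. After at most four initial midpoint probes and at most $2n$ iterations, the error bound is at most $8\varepsilon$. The vertical error bounds the Hausdorff distance. ■

## 7 Concluding remarks

**Comparison of the partition rules.** The level rule has two ingredients. Its cuts use lines adapted to the current chord, and its evaluations use the direction in which the error is measured. Theorem 1 shows that no non-dense supply of lines can replace the first ingredient. Theorem 3 shows that no affinely invariant construction can replace the second.

**The constants.** We have not optimized the constants 8 and 14, and we have made no computational experiments. It would be interesting to know whether some fixed $c$ can be reached with about $3n$ probes, the number needed for exact reconstruction of polygons.

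**Higher dimensions.** The proof of theorem 4 depends on the fact that a point separates an interval. We do not know whether finger probes allow an instance optimal algorithm for convex functions of two variables.

## References

Rainer E. Burkard, Horst W. Hamacher, and Günter Rote [1991]
Sandwich approximation of univariate convex functions with an application to separable convex programming, *Naval Research Logistics* **38**, 911–924.

Richard Cole and Chee K. Yap [1987]
Shape from probing, *J. Algorithms* **8**, 19–38.

Constantinos Daskalakis, Ilias Diakonikolas, and Mihalis Yannakakis [2016]
How good is the Chord algorithm?, *SIAM J. Computing* **45**, 811–858; arXiv:1309.7084.

Ilias Diakonikolas and Mihalis Yannakakis [2008]
Succinct approximate convex Pareto curves, in: *Proc. 19th ACM-SIAM Symposium on Discrete Algorithms*, pp. 74–83.

Michael Lindenbaum and Alfred M. Bruckstein [1994]
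Blind approximation of planar convex sets, *IEEE Trans. Robotics and Automation* **10**, 517–529.

Günter Rote [1992]
The convergence rate of the Sandwich algorithm for approximating convex functions, *Computing* **48**, 337–361. Section numbers refer to the extended version, Report 118, Institut für Mathematik, Technische Universität Graz.

György Sonnevend [1984]
Sequential algorithms of optimal order global error for the uniform recovery of functions with monotone $(r-1)$ derivatives, *Analysis Mathematica* **10**, 311–335.
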